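# Perfect Patchworks and the Trade-off between Uniforms and Density Evaluations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Patchwork rejection reduces the waste of a uniform hat by applying point reflections to the area below a density. We show that the waste can be removed completely at bounded expected cost. Let $f$ be a normalized unimodal density with known mode, lying below a known table-mountain hat of area $\alpha$; every log-concave density or histogram has such a hat with $\alpha<7$. Then countably many point reflections turn a fixed rectangle into the area below $f$. In exact real arithmetic, this bijection and its inverse can be computed without tables and without the distribution function, and the number $T$ of evaluations of $f$ satisfies $P(T>t)=O(\alpha t^{-3/2})$. The exponent $3/2$ is optimal.

For histograms of arbitrary shape, no such bijection has uniformly bounded expected cost, and there is a trade-off instead. Consider normalized histograms with $N$ cells and heights at most $M\ge2$ times the average, and count $\log_2N$ random bits as one uniform. If $\tau\ge CM$ evaluations are allowed on average, where $C$ is an absolute constant, then the best exact generator needs $1+\Theta(M/\tau)$ uniforms per variate as $N\to\infty$.

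Categories and Subject Descriptors: G.3 [**Probability and Statistics**]: Random number generation

Additional Key Words and Phrases: Random variate generation, patchwork rejection, lossless sampling, lower bounds, unimodal distributions

## 1 Introduction

A rejection method discards the part of its hat that lies above the density $f$. Patchwork methods fill some of this part with reflected pieces of the area below $f$. They go back to Minh [23] and Kemp [14], and the Monty Python method [20] is a close relative. Stadlober and Zechner [27] developed the technique for unimodal distributions. With two reflections they obtained uniformly fast generators which use few uniforms per variate, but which have an expensive set-up and still leave some waste. This raises two questions. Can the waste be removed altogether without losing uniform speed? If not, how many evaluations of $f$ does it cost to save a uniform?

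Two classical methods have no waste, in the sense that the random input can be recovered from the variate and a uniform remainder. One is the alias method [28], whose set-up reads the whole histogram; a compressed version for polynomial data appears in [18]. The other is inversion. It underlies the entropy-efficient generators of [10] and [7], and it requires the distribution function. The bit-efficient generators of [15] and [8] likewise start from the complete probability vector.

Much less is known when only values of $f$ are available. Acceptance-complement generators with bounded running time now exist for all log-concave densities [5] and for the Poisson and binomial distributions [9], but they discard their first candidate with positive probability. The equidecomposition theorems of [19] and [21] rearrange bounded regions with small boundary into rectangles using finitely many pieces. They do not provide a bounded expected cost for finding the piece that contains a given point.

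In this paper we answer both questions for normalized densities given by a black box.

* If $f$ is unimodal with known mode and lies below a known table-mountain hat of area $\alpha$, then a patchwork with countably many patches and no waste can be evaluated, in either direction, with $O(\alpha^{2/3})$ expected evaluations of $f$ (Theorem 1). This gives uniformly fast lossless generators for all log-concave distributions, continuous or discrete.
* The tail $t^{-3/2}$ of its cost is optimal up to a factor $\sqrt{\log t}$. Uniformly bounded expected cost is impossible for bounded histograms of arbitrary shape, and also for bounded monotone densities in three or more variables (Theorem 3).
* For histograms with $N\to\infty$ cells and heights at most $M\ge 2$ times the average, plain rejection needs $M$ evaluations and $M$ uniforms of $\log_2N$ bits. With $\tau\ge CM$ expected evaluations, the optimal number of uniforms is $1+\Theta(M/\tau)$ (Theorem 2). The lower bound holds for every exact generator.

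These are complexity results. The constants are large, and no claim about practical running times is made.

Several ingredients are borrowed. Dyadic decompositions of the area below a density are used in [6] and [16], hierarchical matching in [11], and triangular digit scrambling in [22]. The exponent $3/2$ is that of adaptive Monte Carlo integration of monotone functions [25], and our variance estimate is of the same kind. The first-passage rule of Section 3.2 is a weighted form of the extra-head schemes of [17] and [12]. The change of measure in Section 4.2 resembles the lower bound for linear Bernoulli factories in [13].

Section 2 constructs the patchwork. Section 3 states the two sampling procedures and bounds their cost. The lower bounds follow in Section 4. Appendix A supplies the residual step of the second procedure.

## 2 The Perfect Patchwork Technique

Let $A_f=\{(x,y):0\le y<f(x)\}$. We write $|E|$ for area or volume and ignore null sets. Real arithmetic is exact, and extracting a binary digit counts as one operation. Constants $C,c$ and those implied by $O(\cdot)$ are absolute unless they carry a subscript.

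A *lossless generator* for a class of densities receives a point $z$ of a fixed probability space $R$, evaluates $f$ at adaptively chosen places, and delivers a point $\Phi_f(z)$. For every $f$ in the class, $\Phi_f:R\to A_f$ must be a measure-preserving bijection with measurable inverse. The abscissa of $\Phi_f(z)$ then has density $f$.

The generator is a *perfect patchwork* if, in addition, $R$ is a rectangle of area 1 and splits into countably many rectangles on each of which $\Phi_f$ is a point reflection.

We assume that $f$ is nondecreasing on $(-\infty,m]$, nonincreasing on $[m,\infty)$, and bounded by

$$f(x)\le H\min\Big(1,\frac{w^2}{(x-m)^2}\Big). \tag{1}$$

This is the table-mountain hat of the ratio of uniforms method [26]. Its area is $\alpha=4Hw\ge1$.

**Theorem 1.** (Perfect patchwork)
*Let $m,H,w$ be given.*

*(a) There is a perfect patchwork for the class of unimodal probability densities with mode $m$ that satisfy (1).*

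*(b) It can be chosen so that, for every $f$ in the class, the number $T$ of evaluations needed to compute $\Phi_f$ at a uniform point of $R$, or $\Phi_f^{-1}$ at a uniform point of $A_f$, satisfies*

$$P(T>t)\le C\alpha\,t^{-3/2}\quad(t\ge1),\qquad E\,T\le C\alpha^{2/3}. \tag{2}$$

*The set-up does not evaluate $f$, and the expected number of all operations is bounded in terms of $\alpha$ alone.*

Part (a) is proved in this section and part (b) in Section 3.1.

### 2.1 Tiles

Let $q\ge0$ be the smallest integer with $4^q\ge Hw$. Then $4^q\le\alpha$. Enlarge $w$ until $Hw=4^q$, and pass to the coordinates $(x-m)/w$ and $y/H$. This change preserves rectangles and point reflections. Now $f(x)\le\min(1,x^{-2})$, and $A=A_f$ has area $4^{-q}\ge1/\alpha$. We take $R=[0,2^{-q})^2$.

Put $a=4^5$. A *tile list* for a region has, for each *generation* $k\ge1$, exactly $2^k$ *slots*, numbered by the binary words of length $k$. A slot is either empty or holds a rectangle of area $a4^{-k}$, called a *tile*. The tiles must be disjoint and exhaust the region. Thus generations $k>j$ have total area at most $a2^{-j}$.

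The square $R$ has a tile list with a single tile, in generation $q+5$.

To obtain a list for $A$, cover it by the *boxes* $[0,1)^2$, of rank $0$, and

$$[i4^l,(i+1)4^l)\times[0,16^{-l}),\qquad i=1,2,3,\quad l\ge0,$$

of rank $l$, together with their mirror images in the vertical axis. There are at most eight boxes of each rank. A box of rank $l$ has area $4^{-l}$, and its width is $2^{6l}$ times its height.

**Lemma 1.** (Tile list of a unimodal density)
*The region $A$ has a tile list in which every tile of generation $k$ is a scaled copy of a box of rank $l\le k$. For $j\ge1$, any collection of slots that contains at most $2^{\min(k,j-k)}$ slots of each generation $k\le j$, and no others, can be inspected with $O(2^{j/2})$ evaluations of $f$.*

*Proof.* Rescale a box to the unit square, mirroring it if it lies to the left of the mode. Then $f$ becomes a nonincreasing function $\varphi:[0,1]\to[0,1]$.

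Index the dyadic squares of level $r$ by $(u,v)$ with $0\le u,v<2^r$. Call $(u,v)$ *inner* if

$$(v+1)2^{-r}\le\varphi\big((u+1)2^{-r}\big).$$

Inner squares lie below $\varphi$, and their children are inner. The tiles are the maximal inner squares. They are disjoint, and they cover all points $(x,y)$ with $y<\varphi(x+)$, hence almost all of the area below $\varphi$.

On a diagonal $v-u=d$ the inner squares form an initial segment. If $(u+1,v+1)$ is inner, then so is the parent of $(u,v)$, because the upper right corner of that parent is at most $(u+2,v+2)2^{-r}$ in both coordinates. Hence only the last inner square of a diagonal can be a tile.

Give each diagonal of level $r$ in a box of rank $l$ its own slot in generation $k=l+r+5$, in a fixed order. The area $4^{-l-r}$ of its tile equals $a4^{-k}$. The number of slots required is at most

$$\sum_{r=0}^{k-5}8\cdot2^{r+1}<2^k .$$

To inspect a slot, find by bisection the largest $u'\in\{0,\dots,2^r\}$ with $(u'+d)2^{-r}\le\varphi(u'2^{-r})$. The last inner square is $(u'-1,u'-1+d)$, provided that $u'$ exists and both coordinates are nonnegative. Otherwise the slot is empty. One further evaluation tests the parent of this square.

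We store the values of $f$ computed during a call, so that none is computed twice. Put $h=\lceil j/2\rceil$. In a box of rank $l\le h$, call the multiples of $2^{-(h-l)}$ *coarse*. There are $O(2^h)$ coarse abscissas altogether. Step $i$ of a bisection uses a multiple of $2^{-i}$, so a slot of generation $k$ needs at most $3+(k-h)^+$ abscissas that are not coarse. The total number of evaluations is therefore at most

$$O(2^h)+\sum_{k\le j}2^{\min(k,j-k)}\big(3+(k-h)^+\big)=O(2^{j/2}).\qquad\square$$

One could now lay out the tiles generation after generation. A point would then fall into generation $k$ with probability typically of order $2^{-k}$, and locating it would take about $2^k$ evaluations. The expected cost would diverge. The next construction lets most points find their partners after seeing only a sample of the fine generations.

### 2.2 Pools

A point in a tile from a box of rank $l$ has *internal digits* $\xi_1,\xi_2,\dots$. The first $6l$ of them are the leading binary digits of its relative abscissa; they select a square within the tile. The remaining ones are, alternately, the binary digits of its relative abscissa and ordinate in that square. For $R$ we take $l=0$. The internal digits of a uniform point are independent fair bits.

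If the tile occupies slot $s=(s_1,\dots,s_k)$ of generation $k$, put

$$\pi_\xi(s)_i=s_i+\sum_{h<i}\xi_{i-h}\,s_h \pmod 2,\qquad 1\le i\le k. \tag{3}$$

The map $\pi_\xi$ is linear and unit triangular, so it permutes the slots. The *address* of the point is the binary sequence with positions $k+1,k+2,\dots$ which has $\pi_\xi(s)$ in positions $k+1,\dots,2k$ and $\xi_i$ in position $2k+i$.

Within one region and one generation, the address determines the point. Moreover, area corresponds to $a2^{-k}$ times coin-tossing measure on addresses.

For $j\ge0$ and a binary sequence $\theta=(\theta_{j+1},\theta_{j+2},\dots)$, the *pool* $P_j(\theta)$ *of order* $j$ consists of all points of generations $k\le j$ whose address agrees with $\theta$ after position $j$. It contains points of both $A$ and $R$, which we regard as disjoint regions. Summing over the $j-k$ free positions shows that, for a measurable set $E$ of points of generations at most $j$,

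$$|E|=a2^{-j}\,E_\theta\,\#\big(E\cap P_j(\theta)\big), \tag{4}$$

where $\theta$ consists of independent fair bits.

Pools of order $0$ are empty. A pool $P=P_j(\theta)$ with $j\ge1$ is the disjoint union of its *subpools* $P^0=P_{j-1}(0\theta)$ and $P^1=P_{j-1}(1\theta)$, and of at most one *new* point of generation $j$ from each region. Its *balance* is

$$D(P)=\#(P\cap A)-\#(P\cap R).$$

Points are paired recursively. In a pool $P$, list the unpaired $A$-points of $P^0$, then those of $P^1$, and then the new $A$-point if there is one. List the $R$-points in the same way. Pair the $i$-th entries of the two lists as long as both exist. This leaves exactly $|D(P)|$ points unpaired. They all come from one region, and they keep their order.

**Lemma 2.** (Unpaired area)
*The parts of $A$ and $R$ that are not paired in pools of order at most $j$ have the same area $U_j$, and*

$$U_j\le5a\,2^{-3j/4}. \tag{5}$$

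*Proof.* By (4) the paired parts have equal area, and $|A|=|R|$. This proves the first assertion.

Write $D_j=D(P_j(\theta))$. Since the later generations have area at most $a2^{-j}$ in each region, (4) also gives

$$|E\,D_j|\le1,\qquad 2U_j\le a2^{-j}\big(E|D_j|+2\big). \tag{6}$$

Fix one region. Let $n_k$ be its number of tiles of generation $k$, and let $X_k$ be its number of points of that generation in $P_j(\theta)$. If $2k\le j$, then $X_k=2^{j-2k}n_k$ is constant.

Now let $j/2<k\le j$ and put $u=2k-j$. The sequence $\theta$ prescribes all of $\xi$ and, independently of $\xi$, the last $u$ digits of $\pi_\xi(s)$. Exactly $2^{j-k}$ slots $s$ meet this prescription, and $X_k$ counts the occupied ones. Hence $EX_k=n_k2^{-u}\le2^{j-k}$.

Suppose that $s\ne s'$ first differ in digit $h$. By (3), digit $h$ of $\pi_\xi(s)+\pi_\xi(s')$ is $1$. Digit $h+i$ is $\xi_i$ plus a function of $\xi_1,\dots,\xi_{i-1}$, so the digits after $h$ are independent fair bits. The last $u$ digits therefore all vanish with probability $0$ or $2^{-u}$.

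It follows that $EX_k(X_k-1)\le n_k^24^{-u}$, and so $\operatorname{Var}X_k\le EX_k\le2^{j-k}$. Adding standard deviations over both regions yields

$$\sqrt{\operatorname{Var}D_j}\le2\sum_{k>j/2}2^{(j-k)/2}\le7\cdot2^{j/4}.$$

Together with (6), this gives $2U_j\le a2^{-j}(7\cdot2^{j/4}+3)$, which implies (5). $\square$

*Proof of Theorem 1(a).* By Lemma 2 the pairing is a bijection between almost all of $R$ and almost all of $A$.

Let $z\in R$ be paired at order $j$. The permutation (3) of generation $k$ uses only address positions below $3k$. Hence the pattern of the pairing in the pool of $z$ depends only on positions up to $3j$.

Consider all points of $R$ whose address agrees with that of $z$ up to position $8j$. They are all paired at order $j$. Their partners lie in a single tile and have a common address up to position $8j$, and the digits after position $8j$ are unchanged.

The number $8j$ is even and at least $2k+6l$ whenever $l\le k\le j$. So, in either region, prescribing an address up to position $8j$ defines a square of area $a2^{-8j}$, and the later digits are the relative coordinates within that square. The pairing thus translates one square onto another.

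These squares form countable partitions of $R$ and $A$, so the pairing preserves area. Let $\Phi_f$ be the reflection of $R$ at its center, followed by the pairing. A point reflection followed by a translation is a point reflection. $\square$

### Applications

A log-concave density with mode $m$ satisfies $f(x)\le f(m)\min(1,e^{1-f(m)|x-m|})$, see [3]. Since $u^2e^{1-u}\le4/e$ for $u\ge0$, condition (1) holds with

$$H=f(m),\qquad w=2e^{-1/2}/f(m),\qquad\alpha=8e^{-1/2}<5 .$$

A discrete log-concave distribution satisfies $p_{m+i}\le p_m\min(1,e^{1-p_m|i|})$, see [4]. For its histogram $f(x)=p_{\lfloor x\rfloor}$ this gives $f(x)\le p_m\min(1,e^{3/2-u})$, where $u=p_m|x-m-\frac12|$. Thus (1) holds at the mode $m+\frac12$ with

$$H=p_m,\qquad w=2e^{-1/4}/p_m,\qquad\alpha=8e^{-1/4}<7 .$$

This covers the Poisson, binomial and hypergeometric distributions for all parameter values. In both cases a single evaluation at the mode determines the hat.

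Finally, a unimodal density with $f\le H$ and $E|X-m|\le\mu$ satisfies $f(x)(x-m)^2/2\le\mu$. Hence (1) holds with $\alpha=4\sqrt{2H\mu}$.

### Remarks

(i) In the discrete case let $(X,Y)=\Phi_f(z)$ and $K=\lfloor X\rfloor$. The remainder $(X-K,\,Y/p_K)$ is uniform on the unit square and independent of $K$. It can drive the next call, even if the parameters change. Conversely, $z$ can be recovered from $K$ and the remainder. This reversibility is what makes inversion usable as a coder, and here it needs no cumulative probabilities.

(ii) The map $\Phi_f$ is deterministic. The scrambling (3) takes its digits from the point itself.

## 3 Sampling Methods

### 3.1 Unimodal distributions

A pool of order $j$ may contain about $2^j$ points, but they need not be listed. It suffices to follow the position of one point in the lists.

**Procedure PPU**

*Definition*

For a pool $P$, let $n_A(P)$ and $n_R(P)$ be the lengths of its two lists. Thus $n_A(P)$ is $D(P^0)^++D(P^1)^+$ plus the number of new $A$-points. The same formula with negative parts and new $R$-points gives $n_R(P)$. Balances are computed directly from the numbers $X_k$ in the proof of Lemma 2.

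*Set-up*

Compute $q$ and rescale the axes.

*Generation*

1. **Start.** Generate $z$ uniformly in $R$ and reflect it at the center of $R$. Let $P$ be its pool of order $q+5$. Set $i=n_R(P)$.
2. **Ascent.** While $i>n_A(P)$:
   - set $i=i-n_A(P)$, and let $Q$ be the pool that has $P$ as a subpool;
   - if $P=Q^1$, set $i=i+D(Q^0)^-$;
   - set $P=Q$.
3. **Descent.** While $i\le D(P^0)^++D(P^1)^+$:
   - if $i\le D(P^0)^+$, set $Q=P^0$; otherwise set $i=i-D(P^0)^+$ and $Q=P^1$;
   - set $i=i+n_R(Q)$ and $P=Q$.
4. **Delivery.** Deliver the new $A$-point of $P$, in the original coordinates.

*Proof of Theorem 1(b).* During step 2 the reflected point is entry $i$ of the $R$-list of $P$. The step ends in the pool where this point is paired, say of order $j$. During step 3 its partner is entry $i$ of the $A$-list of $P$. Hence the procedure computes $\Phi_f$.

The contents of a pool of order $j$ are determined by all slots of the generations $k\le j/2$ and by $2^{j-k}$ slots of each generation $j/2<k\le j$. The pools contained in it need only some of the same slots. By Lemma 1, $T\le c_02^{j/2}$ for an absolute constant $c_0$. Lemma 2 now gives

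$$P\big(T>c_02^{j/2}\big)\le U_j/|R|\le5a\alpha\,2^{-3j/4}\qquad(j\ge0).$$

This implies the first bound in (2). Summing $\min(1,C\alpha t^{-3/2})$ over $t$ gives the second.

The procedure computes $O(j)$ balances. Each involves $O(2^{j/2})$ slots, and each slot takes a number of operations polynomial in $j$. The final translation is determined by the first $8j$ address positions. Since $\sum_j j^{\,b}\,2^{j/2}2^{-3j/4}$ converges for every fixed $b$, the expected number of operations is bounded in terms of $\alpha$.

To compute $\Phi_f^{-1}$, first find the tile containing the given point by testing the dyadic squares around it, level by level. This takes at most $j$ evaluations and yields the address. Then run the ascent and descent with $A$ and $R$ interchanged, and reflect the result at the center of $R$. The same bounds apply. $\square$

### 3.2 Arbitrary histograms

Let $\mathcal H(N,M)$ be the class of functions $f:\mathbb Z_N\to[0,M]$ with $\sum_kf(k)=N$. An *exact generator* reads fair bits and evaluates $f$. For every $f\in\mathcal H(N,M)$ it must stop almost surely and deliver $k$ with probability $f(k)/N$.

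Let $B$ be the number of bits read and $T$ the number of evaluations. We count $\log_2N$ bits, the amount needed to select a cell, as one uniform. The optimal expected number of uniforms is

$$\alpha_U(N,M,\tau)=\inf\ \sup_{f\in\mathcal H(N,M)}\frac{E_fB}{\log_2N},$$

where the infimum runs over all exact generators with $E_fT\le\tau$ for every $f$.

**Theorem 2.** (Uniforms versus evaluations)
*There is an absolute constant $C\ge1$ such that, for all fixed $M\ge2$ and $\tau\ge CM$,*

$$1+\frac{M}{64\,\tau}\le\liminf_{N\to\infty}\alpha_U(N,M,\tau)\le\limsup_{N\to\infty}\alpha_U(N,M,\tau)\le1+\frac{CM}{\tau}. \tag{7}$$

*The lower bound remains valid if the generators may begin with a deterministic set-up that inspects $o(N)$ cells free of charge.*

We prove the upper bound here and the lower bound in Section 4.2. The idea is to carry a rejected point through a chain of reflections until it meets enough surplus area. Choosing a reflection costs far fewer bits than choosing a new cell.

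Fix a list of $J=O(\log N)$ residues $c_1,\dots,c_J$, with $J$ a power of two, such that

$$\Big|\frac1J\sum_{i=1}^J e^{2\pi\sqrt{-1}\,hc_i/N}\Big|\le\frac12\qquad\text{for all }h\not\equiv0\pmod N. \tag{8}$$

Such a list exists, as in [1]. By Hoeffding's inequality, independent uniform residues violate (8) with probability at most $4Ne^{-J/16}$. The list does not depend on $f$.

**Procedure PFP**

*Definition*

$t\ge144M$ is an integer, and $\varepsilon_0=6\sqrt{M/t}$.

*Generation*

1. **Start.** Generate $K$ uniformly in $\mathbb Z_N$ and $V\sim U(0,1)$. Set $S=f(K)-V$.
2. **Reflections.** While $S\le0$, but at most $t$ times: choose $c$ uniformly from the list, set $K=c-K \bmod N$, and set $S=S+f(K)-1$.
3. **Delivery.** If $S>0$, deliver $K$.
4. **Residual step.** Otherwise deliver a variate with probabilities proportional to the function $\rho$ in (9), using Lemma 4 of Appendix A.

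Let $K_0,K_1,\dots$ be the chain of cells, continued indefinitely. It is stationary and reversible, because reflections are involutions. Put $g=f-1$ and $S_n=g(K_1)+\dots+g(K_n)$, with $S_0=0$. Define

$$\rho(k)=\int_0^{g(k)^+}P\big(y+S_i\ge0\text{ for }1\le i\le t\ \big|\ K_0=k\big)\,dy. \tag{9}$$

**Lemma 3.** (First passage)

*(a) Steps 1–3 use at most $1+6\sqrt{Mt}$ evaluations on average. Step 4 is reached with probability $\varepsilon\le\varepsilon_0$.*

*(b) Step 3 delivers $k$ with probability $(f(k)-\rho(k))/N$. Hence $\sum_k\rho(k)=N\varepsilon$, and PFP is exact.*

*Proof.* **Part (a).** Let $\Pi$ be the transition operator, and take $L^2$ norms under the uniform distribution. The operator $\Pi$ maps the character of frequency $h$ to a multiple of the character of frequency $-h$. By (8) it has norm at most $\frac12$ on functions of mean zero.

The function $g$ has mean zero, and $\|g\|^2\le M$. Thus $G=\sum_{i\ge0}\Pi^ig$ satisfies $g=G-\Pi G$, $\|G\|\le2\sqrt M$ and $\|\Pi G\|\le\sqrt M$. We have

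$$S_n=\sum_{i=1}^n\big(G(K_i)-\Pi G(K_{i-1})\big)+\Pi G(K_0)-\Pi G(K_n).$$

The sum is a martingale whose increments have variance at most $4M$. Apply Doob's inequality to it, and bound the maximum of the last term by the square root of its sum of squares. This gives

$$E\max_{n\le t}|S_n|\le4\sqrt{Mt}+\sqrt M+\sqrt{Mt}\le6\sqrt{Mt}. \tag{10}$$

Let $\nu$ be the first $n\ge0$ with $f(K_0)-V+S_n>0$, and let $W_n=\max(S_0,\dots,S_n)$. By stationarity, $(g(K_0)+W_n)^+$ is distributed as $W_{n+1}$. Since $g$ has mean zero,

$$P(\nu>n)=E\big(g(K_0)+W_n\big)^-=EW_{n+1}-EW_n. \tag{11}$$

Hence $E\min(\nu,t)=EW_t\le6\sqrt{Mt}$, and $\varepsilon=P(\nu>t)\le EW_t/t\le\varepsilon_0$.

**Part (b).** The event $\{\nu=0,\,K_0=k\}$ has probability $\min(f(k),1)/N$.

For $n\ge1$, fix the path and write $g_i=g(K_i)$ and $u=1-V$. The event $\nu=n$ says that

$$u>0,\qquad u+g_0+\dots+g_i\le0\quad(0\le i<n),\qquad u+g_0+\dots+g_n>0 .$$

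The constraint $u\le1$ follows from $u\le-g_0$. Substitute $y=-(u+g_0+\dots+g_{n-1})$, and let $S_i'=g_{n-1}+\dots+g_{n-i}$ be the sums along the reversed path. The conditions become

$$0\le y<g_n,\qquad y+S'_i\ge0\quad(1\le i<n),\qquad y+S_n'<0 .$$

By reversibility,

$$P(\nu=n,\,K_n=k)=\frac1N\int_0^{g(k)^+}P\big(n\text{ is the first }i\text{ with }y+S_i<0\ \big|\ K_0=k\big)\,dy .$$

The sum over $1\le n\le t$ is $(g(k)^+-\rho(k))/N$. Since $\min(f,1)+g^+=f$, part (b) follows. $\square$

*Proof of the upper bound in Theorem 2.* Choosing the first cell costs at most $\log_2N+2$ bits on average [15]. Each reflection costs $\log_2J=O(\log\log N)$ bits.

The digits of $V$ are generated only as needed. There are at most $t+1$ thresholds with which $V$ may be compared, and they are independent of $V$. Comparison with one threshold reads at most two digits on average.

Combining this with Lemmas 3 and 4, we obtain an absolute constant $C_1$ such that

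$$E\,T\le C_1\sqrt{Mt},\qquad E\,B\le\big(1+O(\varepsilon_0)\big)\log_2N+O_{M,t}(\log\log N).$$

Take $t=\lfloor\tau^2/(C_1^2M)\rfloor$. If $\tau\ge13C_1M$, then $t\ge144M$ and $\varepsilon_0=O(M/\tau)$. $\square$

## 4 Limits of Performance

Both lower bounds come from running a generator on a function whose total mass is too small. Short runs cannot detect this, so together they can deliver little or nothing beyond the available mass. Some runs must therefore be long. A change of measure then carries these long runs over to genuine densities.

### 4.1 Lossless generators

**Theorem 3.** (Cost of lossless generation)

*(a) Consider the densities on $[0,1)^d$ that are bounded by $2$ and nonincreasing in each variable. For every lossless generator for this class and every integer $t\ge8$, some density in the class satisfies*

$$P(T>t)\ge\frac{c_d\,t^{-1/2-1/d}}{\sqrt{\ln t}},\qquad c_d>0. \tag{12}$$

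*In particular, the exponent $3/2$ in (2) cannot be increased, and $\sup_fE\,T=\infty$ for $d\ge3$.*

*(b) Let $N\ge64$ be a multiple of $8$. Every lossless generator for the densities on $[0,1)$ that are bounded by $2$ and constant on each of $N$ equal cells has $\sup_fE\,T\ge c\sqrt{N/\ln N}$.*

*Proof.* **Part (a).** Let $\nu$ be the smallest even integer with $n=\nu^d\ge8t$. Divide the cube into $n$ equal cells $i=(i_1,\dots,i_d)$, where $1\le i_h\le\nu$. For a binary word $u$ indexed by the cells, let $f_u$ take the value

$$1+\frac{\nu+1}{2\nu}-\frac{i_1+\dots+i_d}{d\nu}+\frac{u_i-\frac12}{d\nu}$$

on cell $i$. This function is nonincreasing in each variable and has values in $[0,2]$.

Setting $u_i=1$ adds a block of volume $\gamma=1/(d\nu n)$ to $A_{f_u}$. The function $f_u$ is a density exactly when $u$ has $n/2$ ones, and we then call $u$ *legal*. An evaluation reveals at most one digit of $u$, and any prescription of at most $n/2$ digits extends to a legal word.

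Let $k=\lceil\sqrt{t/\ln t}\,\rceil$, and run the generator on a word $u$ with $n/2-k$ ones. Call $z\in R$ *short* if the generator delivers a point $\Phi_u(z)$ after at most $t$ evaluations. Partition the short points into finitely many sets $R_I$, according to the set $I$ of cells inspected.

If a legal word $v$ agrees with $u$ on $I$, then $\Phi_v=\Phi_u$ on $R_I$. Since $2t\le n/2$, this has three consequences.

* The image $\Phi_u(R_I)$ has the same measure as $R_I$.
* The images of distinct sets $R_I$ and $R_{I'}$ are disjoint, because $v$ can be chosen to agree with $u$ on $I\cup I'$.
* The image $\Phi_u(R_I)$ avoids every block $i$ with $u_i=0$, because $v$ can be chosen to agree with $u$ on $I\cup\{i\}$. Hence it lies in $A_{f_u}$.

The short points therefore have measure at most $|A_{f_u}|=1-k\gamma$.

Let $P$ be the joint law of $z$ and the first $t$ answers when the word is uniform among the legal words. Let $Q$ be the same law when the word is uniform among those with $n/2-k$ ones. The event $F$ that $z$ is not short is determined by these data, and $Q(F)\ge k\gamma$.

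Given the past, a newly inspected digit equals $1$ with probability $p\in[\frac37,\frac47]$ under $P$. Under $Q$ this probability is $p-\Delta$, where $0\le\Delta\le k/(7t)$. The corresponding factor of the likelihood ratio $\Lambda=dQ/dP$ is $1+Y$, where $Y$ has conditional mean zero under $P$ and range $\Delta/(p(1-p))\le k/t$.

For $r\ge1$, Hoeffding's lemma bounds the conditional mean of $(1+Y)^r\le e^{rY}$ by $\exp(r^2k^2/(8t^2))$. Hence $E_P\Lambda^r\le\exp(r^2k^2/(8t))$. Take $r=\ln t\ge2$, and note that $k^2\le4t/r$. Hölder's inequality yields

$$k\gamma\le Q(F)\le e^{1/2}\,P(F)^{1-1/r}. \tag{13}$$

Since $n=O_d(t)$, we have $k\gamma\ge c_d\,t^{-1/2-1/d}/\sqrt{\ln t}\ge c_d\,t^{-2}$. Thus $(k\gamma e^{-1/2})^{1/(r-1)}$ is bounded below by a positive constant depending only on $d$, and (13) gives $P(F)\ge c_d'\,k\gamma$.

As $P(F)$ is the average of $P(T>t)$ over the legal words, (12) follows. For $d\ge3$, the bound $E\,T\ge t\,P(T>t)$ tends to infinity with $t$.

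**Part (b).** Let $f_u=2u_i$ on cell $i$, and take $n=N$, $t=N/8$ and $\gamma=2/N$. The same argument leads to (13), and hence to $P(T>t)\ge c/\sqrt{N\ln N}$ for some legal word. Multiply by $t$. $\square$

### 4.2 Arbitrary exact generators

*Proof of the lower bound in Theorem 2.* Throughout, $M$ and $\tau$ are fixed and $N\to\infty$. Let $n=\lceil N/M\rceil$ and $f_u=(N/n)u$ for $u\in\{0,1\}^N$. Words with $n$ ones are called legal; they give members of $\mathcal H(N,M)$.

If there is a set-up, run it on one legal word and let $I_0$ be the set of the $o(N)$ cells it inspects. From now on we use only words that agree with this word on $I_0$.

Fix $0<\eta<1$ and put

$$\delta=\frac M{16\tau}\le\frac12,\qquad b=\lfloor(2-\eta)\log_2N\rfloor,\qquad t=\lfloor N^{\eta/2}\rfloor .$$

Abort the generator when it asks for more than $b$ bits or more than $t$ evaluations. Call a run *short* if it delivers a value before that happens.

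Let $u$ have $n'=\lfloor(1-\delta)n\rfloor$ ones. The bit strings of the short runs on $u$ form a prefix-free set, so there are at most $2^b$ of them. For each cell $i$, split the short runs that deliver $i$ into as few groups as possible of size at most $L=\lfloor n/(4t)\rfloor$.

The cells inspected by one group, together with $I_0$ and $i$, number at most $n/4+o(N)$. For large $N$ this is less than $\min(n,N-n)$, so some legal word $v$ agrees with $u$ on all of them. All runs of the group also occur for $v$. By exactness, their total probability is at most $v_i/n=u_i/n$.

There are at most $n'+2^b/L$ groups with $u_i=1$. Hence the probability of a short run on $u$ is at most

$$\frac{n'}n+\frac{2^b}{Ln}\le1-\delta+o(1). \tag{14}$$

Let $P$ and $Q$ be the laws of the record of bits and answers, up to delivery or abortion, for a uniformly chosen word with $n$ and $n'$ ones respectively. Let $F$ be the event that the run is not short. By (14), $Q(F)\ge\delta-o(1)$.

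Uniformly over all histories, a newly inspected digit equals $1$ with probability $p=1/M+o(1)$ under $P$, and with probability $p'=(1-\delta)/M+o(1)$ under $Q$. The relative entropy of these two Bernoulli laws is at most

$$\frac{(p-p')^2}{p'(1-p')}\le\frac{4\delta^2}M+o(1).$$

At most $\tau$ digits are inspected on average under $P$, so the chain rule gives $\mathrm{KL}(P\|Q)\le4\delta^2\tau/M+o(1)$. Relative entropy dominates the squared Hellinger distance $\sum(\sqrt P-\sqrt Q)^2$. Therefore

$$\Big(\sqrt{Q(F)}-\sqrt{P(F)}\Big)^2\le\frac{4\delta^2\tau}M+o(1)=\frac\delta4+o(1).$$

It follows that $P(F)\ge\delta/4-o(1)$. Since $P(T>t)\le\tau/t\to0$, a random legal word has $B>b$ with probability at least $\delta/4-o(1)$.

On a legal word, every run satisfies $2^{-B}\le1/n$, because no output has probability above $1/n$. Averaging over the legal words gives

$$E\,B\ge\log_2n+\Big(\frac\delta4-o(1)\Big)(b-\log_2n)=\Big(1+(1-\eta)\frac M{64\tau}-o(1)\Big)\log_2N .$$

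Let $\eta\downarrow0$. $\square$

### Remarks

(i) By Theorem 3(a), no lossless generator for bounded monotone densities has a bounded number of evaluations in the worst case. In this respect lossless generation is harder than ordinary exact generation, compare [5].

(ii) We have not removed the factor $\sqrt{\ln t}$ between (2) and (12), and we have not decided whether bounded expected cost is possible for $d=2$. Nor do we know whether finitely many reflections suffice in Theorem 1 at bounded expected cost.

## A Appendix

It remains to carry out step 4 of PFP. Plain rejection would spend a new uniform on every candidate, which would undo the saving. We use pairwise independent candidates, as in two-point sampling [2], and remove the resulting bias exactly.

We need the following case of [24, Theorem 1]. There is an algorithm which, given independent tosses of a coin with unknown head probability $u\in[0,\frac14]$, produces one toss with head probability exactly $2u$. The expected number of tosses it uses is bounded by an absolute constant.

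**Lemma 4.** (Residual step)
*In the setting of Lemma 3, let $\varepsilon>0$ and let $N$ be large in terms of $M$ and $t$. A variate with probabilities $\rho(k)/(N\varepsilon)$ can be generated without knowledge of $\varepsilon$. On average this takes $O(\sqrt{Mt}/\varepsilon)$ evaluations and*

$$\frac{\varepsilon_0}{\varepsilon}\Big(O(\log N)+O_{M,t}(\log\log N)\Big)$$

*random bits.*

*Proof.* A *test* at cell $k$ draws $y\sim U(0,M)$ and fails if $y\ge g(k)$. Otherwise it runs the reflection chain from $k$. It fails as soon as $y+S_i<0$, and it succeeds if this does not happen within $t$ steps. By (9) it succeeds with probability $\rho(k)/M$.

Put $W_n^*=\max_{0\le i\le n}(-S_i)$. At a uniform cell, the test survives its first $n$ steps with probability $E(g(K_0)-W_n^*)^+/M$. The second equality in (11), applied to $-g$, shows that this equals $(EW_{n+1}^*-EW_n^*)/M$. By (10), the expected number of evaluations of the test is therefore

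$$1+EW_t^*/M\le1+6\sqrt{t/M}. \tag{15}$$

The test uses $O_{M,t}(\log\log N)$ bits on average.

Choose a prime $N'\in[N,2N]$, and let tests at the additional cells $N,\dots,N'-1$ fail at once. Put $L=\lfloor M/(4\varepsilon_0)\rfloor$. Since $\varepsilon_0\le\frac12$ and $M\ge2$, we have $L\ge1$ and $L\ge M/(8\varepsilon_0)$. For large $N$ we also have $L\le N'$. A test at a uniform element of $\mathbb Z_{N'}$ succeeds with probability

$$\bar r=\frac{N\varepsilon}{N'M},\qquad\text{where}\quad\frac{\varepsilon}{2M}\le\bar r\le\frac1{4L}.$$

A *round* draws $Z$ and $Z'$ uniformly and independently from $\mathbb Z_{N'}$. It then tests the cells $Z+iZ'$, $1\le i\le L$, using independent randomness for each test. The round fails unless exactly one test succeeds.

Suppose that only test $i$ succeeds, and that its cell is $k$. Consider the following coin. Draw a fresh uniform $Z''$, test the cells $k+(h-i)Z''$ for $1\le h\le L$, $h\ne i$, and show heads if any test succeeds. Each of these cells is uniform, so the head probability $u=u_i(k)$ is at most $L\bar r\le\frac14$.

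The pair $(Z+iZ',Z')$ is uniform on $\mathbb Z_{N'}^2$. The event that only test $i$ succeeds, at cell $k$, therefore has probability

$$\frac{\rho(k)}{N'M}\,(1-u). \tag{16}$$

On this event we accept $k$ with probability

$$\frac1{2(1-u)}=\sum_{s\ge0}2^{-s-1}(2u)^s. \tag{17}$$

To do so, draw $s$ with probability $2^{-s-1}$. Then produce $s$ independent tosses with head probability $2u$, and accept if all of them are heads. This uses $O(1)$ tosses of the coin on average.

By (16) and (17), a round delivers $k$ with probability $L\rho(k)/(2N'M)$. Repeating rounds until one delivers a value thus gives the required distribution. The expected number of rounds is

$$\frac2{L\bar r}\le\frac{4M}{L\varepsilon}\le\frac{32\,\varepsilon_0}{\varepsilon}.$$

The initial $L$ tests of a round are made at uniformly distributed cells. The same is true of the tests in each toss of the coin, conditionally on the past. By (15) and Wald's identity, a round costs on average $O(L\sqrt{t/M})$ evaluations and $O(\log N)+O_{M,t}(\log\log N)$ bits. A second application of Wald's identity, to the sequence of rounds, completes the proof. $\square$
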